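\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Asymptotic Minimax Regret of Online Block Coordinate Descent in Adaptive Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over a compact convex set when gradients have Euclidean norm at most $G$ and the algorithm reads one block of the gradient per step. For every fixed set and every partition into blocks, we determine the minimax regret up to a factor $1+o(1)$ as the horizon $T$ grows. The result covers static regret and dynamic regret with any known path-length budget $O(T^\kappa)$, $\kappa<1$. The environment may react to past steps, and the comparator is fixed outside the expectation. The answer is $G$ times the value of a stochastic control problem, which we call the block width. It is attained by selecting each block in proportion to the curvature of a potential along that block. For scalar blocks the static constant is $G$ times the Gaussian width of the set, and independent, identically distributed costs force it up to a factor $O(\sqrt{\log 2n})$ in dimension $n$. For larger blocks, the block width can differ from the Gaussian width by a power of the number of blocks.
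\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models decisions that must be made before their cost is known, as in learning, resource allocation and tracking. Performance is measured by regret, the excess cost over a fixed decision or over a sequence of decisions of limited path length.

With full gradients the problem is well understood. On a set of radius $R$, online gradient descent has static regret $O(GR\sqrt T)$ \cite{Z03}. The exact minimax value is known for balls \cite{ABRT08}. The optimal order of the dynamic regret with path length $C$ is $G\sqrt{R(R+C)T}$ \cite{ZLZ18}. Sequential complexities describe general linear games up to constant factors \cite{RST15}.

Coordinate descent avoids full gradients by working with one of $P$ blocks at a time \cite{N12,W15}. Wang and Banerjee \cite{WB14} gave static regret bounds for a random online version. Lin, Shames and Ne\v{s}i\'c \cite{LSN22}, whose setting is our starting point, treated general convex constraints and dynamic regret. After tuning the stepsize, their analysis of uniform selection gives the bounds of gradient descent multiplied by $\sqrt P$. Losses of this kind are unavoidable on a Euclidean ball \cite{DJWW15}. Nonuniform selection can exploit favorable gradients \cite{MY15,NSYD17}, and sampling that depends on the iterate underlies fast methods for simplices and balls \cite{CHW12,CJST20}.

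These works leave open how much is really lost by reading one block on a given constraint set, and which block should be read. To our knowledge the answer was not known for general sets, even up to constant factors. One difficulty is that a lower bound must cover adaptive selection, which in related identification problems can beat every fixed design by a polynomial factor \cite{MXJ26}.

Our contributions are as follows. First, we prove that the minimax regret against adaptive environments is
\[
(1+o(1))\,G\,W_T(C)
\]
for every fixed compact convex set, every partition and every known budget $C=O(T^\kappa)$ with $\kappa<1$ (Theorem~\ref{thm:main}). Here $W_T(C)$ is the block width of Definition~\ref{def:width}, and the comparator is fixed outside the expectation. In the static case $W_T(0)/\sqrt T$ tends to a constant $W$. Second, we give a selection rule that attains this value, with a finite-time bound (Theorem~\ref{thm:upper}). Third, we show that on the order of $(W/R)^2$ blocks per step are necessary and sufficient to match the asymptotic static regret of gradient descent up to a constant factor (Corollary~\ref{cor:k}). On a polytope with $K$ vertices this number is $O(\log K)$. Lastly, for scalar blocks $W$ is the Gaussian width $w$ of the set, and the static lower bound holds for i.i.d.\ costs up to a factor $O(\sqrt{\log 2n})$ (Theorem~\ref{thm:iid}). Table~\ref{tab} collects the results.

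\begin{table}[ht]
\centering
\caption{Regret for a fixed set as $T\to\infty$. Unless indicated, the environment is adaptive and one block is read per step. The symbol $\asymp$ hides universal constants.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|}
\hline
 & Uniform selection \cite{LSN22} & Minimax regret (this paper)\\
\hline\hline
Static & $O(GR\sqrt{PT})$ & $(1+o(1))GW\sqrt T$\\ \hline
Dynamic, $C=O(T^\kappa)$ & $O(G\sqrt{PR(R+C)T})$ & $(1+o(1))GW_T(C)$\\ \hline
Static, $K$ vertices & $O(GR\sqrt{PT})$ & $O(GR\sqrt{T\log K})$\\ \hline
Static, $k$ blocks per step & not treated & $\asymp G(R+W/\sqrt k)\sqrt T$\\ \hline
Static, scalar blocks, i.i.d. & $O(GR\sqrt{nT})$ & $\Omega(Gw\sqrt{T/\log 2n})$, $O(Gw\sqrt T)$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:alg} presents the algorithm. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:sum} concludes.

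\emph{Notation}: $|\cdot|$ is the Euclidean norm and $\Pi_\Theta$ the projection onto $\Theta$. The letters $Z,Z_1,Z_2,\dots$ denote independent standard Gaussian vectors, independent of everything else. We write $h(\theta)=\max_{x\in\Theta}\ip{\theta}{x}$ and $w=\E h(Z)$. Logarithms are natural, and maximizers are chosen measurably.

\section{Problem formulation}\label{sec:form}

The coordinates of $\R^n$ are partitioned into $P$ blocks, which span subspaces $E_1,\dots,E_P$. The projection of $g$ onto $E_p$ is $g_{(p)}$. The blocks are \emph{scalar} if $P=n$.

\begin{assumption}\label{ass}
The set $\Theta\subset\R^n$ is compact, convex and not a single point. Each cost $f_t:\R^n\to\R$ is convex and differentiable, with $|\nabla f_t|\le G$ on $\Theta$.
\end{assumption}

This assumption holds throughout. We put the origin at the center of the smallest ball containing $\Theta$ and call its radius $R$. Then $\Theta$ contains $0$ and a point $z$ with $|z|=R$.

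At time $t$ the algorithm draws a decision $x_t\in\Theta$ and a set $I_t$ of at most $k$ blocks, from a distribution determined by its earlier choices and observations. The environment simultaneously chooses $f_t$. The algorithm then observes $\nabla_{(p)}f_t(x_t)$ for $p\in I_t$. An \emph{adaptive} environment may use the algorithm's description, the choices $(x_s,I_s)_{s<t}$ and private randomness. An \emph{oblivious} one draws all costs in advance.

For $C\ge0$ let
\[
\U_T(C)=\Big\{(u_1,\dots,u_T)\in\Theta^T:\ \sum_{t<T}|u_{t+1}-u_t|\le C\Big\}.
\]
The regret and the minimax regret are
\begin{equation}\label{eq:regret}
R_T(C)=\sup_{u\in\U_T(C)}\E\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),
\qquad
V_T^k(C)=\inf_{\text{algorithm}}\ \sup_{\text{adaptive env.}}R_T(C).
\end{equation}
The algorithm knows $\Theta$, $G$, $T$ and $C$.

\begin{remark}
For a fixed cost sequence, $R_T(0)$ is the static regret of \cite{LSN22}. If the minimizers have path length at most $C$, then $R_T(C)$ bounds the dynamic regret used there. Our dynamic lower bound concerns all comparators in $\U_T(C)$. For adaptive environments, \eqref{eq:regret} is also called pseudo-regret \cite{BC12}. The restricted resource is gradient information: as in \cite{LSN22}, where a projection follows each update, consecutive decisions may differ in every block.
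\end{remark}

Let $h_N$ be the support function of $\U_N(C)\subset\R^{nN}$, and let $w_N(C)=\E h_N(Z_1,\dots,Z_N)$.

\begin{definition}[Block width]\label{def:width}
Let $\xi_{t,p}$ be independent $N(0,1)$ variables. A sequence $Y_t=\sum_p\xi_{t,p}v_{t,p}$ is \emph{admissible} if each direction $v_{t,p}\in E_p$ has norm at most $1$ and depends only on the variables $\xi_{s,p'}$ with $s<t$. Define
\[
W_N(C)=\sup_{Y\text{ admissible}}\E h_N(Y_1,\dots,Y_N),\qquad W=\sup_{N\ge1}\frac{W_N(0)}{\sqrt N}.
\]
\end{definition}

Thus each block receives one unit of variance per step, and a controller steers it within the block.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $(\mathcal G_t)$ be a filtration. Suppose that $Y_t$ is $\mathcal G_{t+1}$-measurable and, given $\mathcal G_t$, is centered Gaussian with covariance $\Sigma_t\preceq I$. Then $\E\varphi(Y_1,\dots,Y_N)\le\E\varphi(Z_1,\dots,Z_N)$ for convex $\varphi$.
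\item $W_N(C)\le w_N(C)\le nW_N(C)$. For scalar blocks, $W_N(C)=w_N(C)$ and $W=w$.
\item $\sqrt m\,W_N(C)\le W_T(C)$ for positive integers with $mN\le T$.
\item $W_T(C)\ge\sqrt{R(R+C)T/(8\pi)}$ if $C\le RT$.
\item $W_T(0)/\sqrt T\to W$, and $R/\sqrt{2\pi}\le W\le\min\{w,R\sqrt P\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $Y_t+(I-\Sigma_t)^{1/2}Z_t$ are independent standard Gaussians. Apply Jensen's inequality to the added terms.

(ii) The first inequality follows from (i). The sequence $(Z_t)$ is a sum of $n$ admissible sequences, one per coordinate, and $h_N$ is subadditive. For scalar blocks $(Z_t)$ is itself admissible, and $w_N(0)=w\sqrt N$.

(iii) Hold each direction and each comparator for $m$ steps. The normalized sums of the $\xi_{t,p}$ over these stretches drive the $N$-step control. Use zero directions after time $mN$.

(iv) Take $v_{t,p}=z_{(p)}/|z_{(p)}|$, or $0$ if $z_{(p)}=0$, so that $\ip{z}{Y_t}\sim N(0,R^2)$. For $N=\min\{T,1+\lfloor C/R\rfloor\}$ we have $\{0,z\}^N\subset\U_N(C)$, hence $W_N(C)\ge NR/\sqrt{2\pi}$. Now use (iii), $\lfloor T/N\rfloor\ge T/(2N)$ and $N\ge(1+C/R)/2$.

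(v) Convergence follows from (iii). The bounds follow from $W_1(0)\ge R/\sqrt{2\pi}$, from (ii), and from $\E|\sum_{t\le N}Y_t|^2\le NP$.
\end{proof}

\section{Online coordinate descent with curvature sampling}\label{sec:alg}

Our algorithm plays the gradient of a smoothed value function, following the full-information methods of \cite{RSS12,ALST14}. The trace of a smoothed Hessian already appears in the analysis of \cite{ALST14}. Here the Hessian also determines which block is read. Moving comparators are treated as points of a product space, as in \cite{JO24}.

\begin{lemma}\label{lem:taylor}
Let $F$ be convex with $\eta$-Lipschitz gradient. For $0<\varepsilon\le1/10$, $b\ge10$ and $N\ge1$ put
\begin{equation}\label{eq:sigma}
\sigma=4b\,\varepsilon^{-1}\sqrt{\log(Nb)},
\end{equation}
and let $\Phi(\theta)=\E F(\theta+\sigma Z)$ and $H=\nabla^2\Phi(\theta)$. Then, for $|y|\le b$,
\[
\frac{e^{-\varepsilon}}2y^\top Hy-\frac{\eta}{2N^2}
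\le\Phi(\theta+y)-\Phi(\theta)-\ip{\nabla\Phi(\theta)}{y}
\le\frac{e^{\varepsilon}}2y^\top Hy+\frac{\eta}{2N^2}.
\]
\end{lemma}

\begin{proof}
The Hessian of $F$ exists almost everywhere and lies between $0$ and $\eta I$. Let $y\ne0$, $d=|y|/\sigma$ and $\Gamma=\exp(-\ip{y}{Z}/\sigma-d^2/2)$. A shift of the Gaussian measure gives $H=\E[\Gamma\,\nabla^2F(\theta+y+\sigma Z)]$. Since $d^2\le\varepsilon$,
\[
\mathbb P(\Gamma<e^{-\varepsilon})\le\exp\big(-\varepsilon^2/(8d^2)\big)\le(Nb)^{-2}.
\]
From $1\le e^\varepsilon\Gamma+\mathbf 1\{\Gamma<e^{-\varepsilon}\}$ we get $\nabla^2\Phi(\theta+y)\preceq e^\varepsilon\nabla^2\Phi(\theta)+\eta(Nb)^{-2}I$. The same holds with the two points exchanged. Insert both bounds in Taylor's formula.
\end{proof}

Divide $N=Mm$ steps into $M$ \emph{stages} of length $m$. View $\R^{nM}$ as one copy of $\R^n$ per stage, and let $J_t:\R^n\to\R^{nM}$ embed the copy for the stage containing $t$. For an $n\times n$ matrix $H\succeq0$, let $\lambda_p(H)$ be the largest eigenvalue of its $p$-th diagonal block, and let $\Lambda(H)=\sum_p\lambda_p(H)$.

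\begin{lemma}\label{lem:pot}
Let $0<\varepsilon\le1/10$, $0<a\le3/2$, $\eta>0$ and $b\ge P/\varepsilon$, and define $\sigma$ by \eqref{eq:sigma}. There are smooth convex functions $\Phi_0,\dots,\Phi_N$ on $\R^{nM}$ with $\nabla\Phi_t\in\U_M(C)$, $\nabla^2\Phi_t\preceq\eta I$ and
\begin{equation}\label{eq:ends}
\Phi_N\ge h_M-\frac{MR^2}{2\eta},\qquad \Phi_0(0)\le aW_N(C)+\sigma w_M(C).
\end{equation}
Moreover, with $x=J_t^\top\nabla\Phi_t(\theta)$ and $H=J_t^\top\nabla^2\Phi_t(\theta)J_t$, every $y\in\R^n$ satisfies
\begin{equation}\label{eq:step}
\begin{split}
\Phi_t(\theta+J_ty)\le{}&\Phi_{t-1}(\theta)+\ip{x}{y}
+\tfrac12\big[e^\varepsilon y^\top Hy-e^{-\varepsilon}(1-\varepsilon)a^2\Lambda(H)\big]\\
&+\eta\big(N^{-2}+|y|^2\mathbf 1\{|y|>b\}\big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Set $F_N=h_M$ and
\[
F_{t-1}(\theta)=\max_{v_p\in E_p,\ |v_p|\le1}\E F_t\Big(\theta+aJ_t\sum_p\xi_pv_p\Big).
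\]
By induction $F_t$ is convex and $F_t(\theta+\theta')\le F_t(\theta)+h_M(\theta')$. The maximizing directions form an admissible sequence. Also, an element of $\U_M(C)$ repeated over the stages lies in $\U_N(C)$. Hence $F_0(0)\le aW_N(C)$.

Define the Moreau envelope and its Gaussian smoothing by
\[
F_t^\eta(\theta)=\min_{\theta'}\big\{F_t(\theta-\theta')+\tfrac\eta2|\theta'|^2\big\},\qquad
\Phi_t(\theta)=\E F_t^\eta(\theta+\sigma Z).
\]
The envelope is convex with $\eta$-Lipschitz gradient. It lies between $F_t-MR^2/(2\eta)$ and $F_t$, because $F_t$ is $R\sqrt M$-Lipschitz. Both operations preserve the bound on increments by $h_M$. This gives $\nabla\Phi_t\in\U_M(C)$ and, with Jensen's inequality, \eqref{eq:ends}. A minimum of expectations is at least the expected minimum, so we also have
\begin{equation}\label{eq:super}
\Phi_{t-1}(\theta)\ge\E\Phi_t\Big(\theta+aJ_t\sum_p\xi_pv_p\Big)\quad\text{for all }v_p\in E_p,\ |v_p|\le1.
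\end{equation}

Choose unit vectors $v_p\in E_p$ with $v_p^\top Hv_p=\lambda_p(H)$. Put $\xi'_p=\xi_p\mathbf 1\{\xi_p^2\le3/\varepsilon\}$. Then $\E[\xi\mid\xi']=\xi'$, so \eqref{eq:super} remains true with $\xi'$ in place of $\xi$. Further, $\E(\xi_p')^2\ge1-\varepsilon$ and $|a\sum_p\xi'_pv_p|\le a\sqrt{3P/\varepsilon}\le b$. Lemma~\ref{lem:taylor} yields
\[
\Phi_{t-1}(\theta)\ge\Phi_t(\theta)+\tfrac12e^{-\varepsilon}(1-\varepsilon)a^2\Lambda(H)-\frac{\eta}{2N^2}.
\]
To obtain \eqref{eq:step}, combine this with the upper bound of Lemma~\ref{lem:taylor} if $|y|\le b$, and with $\nabla^2\Phi_t\preceq\eta I$ otherwise.
\end{proof}

Algorithm~\ref{alg} uses these potentials with
\[
N=T=Mm,\qquad b=\frac P\varepsilon,\qquad a=\frac{e^\varepsilon}{(1-\varepsilon)\sqrt k}\le\frac{1+3\varepsilon}{\sqrt k}.
\]

\begin{algorithm}[ht]
\caption{Online coordinate descent with curvature sampling}\label{alg}
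\begin{algorithmic}[1]
\State \textbf{Initialization}: $\theta_0\leftarrow0$, $t\leftarrow1$.
\State \textbf{Decision}: $x_t\leftarrow J_t^\top\nabla\Phi_t(\theta_{t-1})$ and $H_t\leftarrow J_t^\top\nabla^2\Phi_t(\theta_{t-1})J_t$.
\State \textbf{Coordinate Selection}: Draw $p_1,\dots,p_k$ independently with probabilities
\[
q_p=(1-\varepsilon)\frac{\lambda_p(H_t)}{\Lambda(H_t)}+\frac\varepsilon P\qquad(q_p=1/P\text{ if }H_t=0).
\]
\State \textbf{Update}: $\displaystyle \hat g_t\leftarrow\frac1{Gk}\sum_{j=1}^k\frac{\nabla_{(p_j)}f_t(x_t)}{q_{p_j}}$ and $\theta_t\leftarrow\theta_{t-1}-J_t\hat g_t$.
\State Increase $t$ and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For scalar blocks and static regret no dynamic programming is needed. The functions $\Phi_t(\theta)=\E h^\eta(\theta+s_tZ)$, with $s_t^2=\sigma^2+a^2(T-t)$, satisfy \eqref{eq:ends}, \eqref{eq:super} and the hypothesis of Lemma~\ref{lem:taylor}, so they may be used instead. Then
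\[
x_t=\E\,\Pi_\Theta\big(\eta(\theta_{t-1}+s_tZ)\big),\qquad
H_t=s_t^{-1}\,\E\big[\Pi_\Theta\big(\eta(\theta_{t-1}+s_tZ)\big)Z^\top\big],
\]
where the expectations are over $Z$. For general blocks we make no claim of computational efficiency.
\end{remark}

\section{Regret bounds for curvature sampling}\label{sec:upper}

\begin{thm}\label{thm:upper}
In every adaptive environment, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\frac{R_T(C)}G\le aW_T(C)+\sigma w_M(C)+mC+\frac{MR^2}{2\eta}+\frac{e^\varepsilon}{2}\Big(1-\frac1k\Big)\eta T+\frac\eta T,
\end{equation}
where $\sigma=4P\varepsilon^{-2}\sqrt{\log(PT/\varepsilon)}$. In particular, for $C=0$, $M=1$ and $\eta=R/\sqrt{(1-1/k)T+1}$,
\begin{equation}\label{eq:static}
R_T(0)\le(1+3\varepsilon)\,G\Big(\frac W{\sqrt k}+R\sqrt{1-\frac1k}\Big)\sqrt T+G(\sigma w+3R).
\end{equation}
\end{thm}

\begin{proof}
The decisions are feasible because $\nabla\Phi_t\in\U_M(C)$. Let $g_t=\nabla f_t(x_t)/G$. Always $|\hat g_t|\le b$. Conditionally on the past and on $f_t$, we have $\E\hat g_t=g_t$ and
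\[
\E\,\hat g_t^\top H_t\hat g_t
=\Big(1-\frac1k\Big)g_t^\top H_tg_t+\frac1k\sum_p\frac{g_{t,(p)}^\top H_t\,g_{t,(p)}}{q_p}
\le\Big(1-\frac1k\Big)\eta+\frac{\Lambda(H_t)}{k(1-\varepsilon)}.
\]
The inequality uses $\lambda_p(H_t)/q_p\le\Lambda(H_t)/(1-\varepsilon)$ and $\sum_p|g_{t,(p)}|^2\le1$. Apply \eqref{eq:step} with $y=-\hat g_t$. By the choice of $a$ the terms in $\Lambda(H_t)$ cancel, leaving
\[
\E\ip{g_t}{x_t}\le\E\Phi_{t-1}(\theta_{t-1})-\E\Phi_t(\theta_t)+\frac{e^\varepsilon}2\Big(1-\frac1k\Big)\eta+\frac{\eta}{T^2}.
\]
Given $u\in\U_T(C)$, let $\bar u\in\U_M(C)$ list its values at the start of each stage. Then $\sum_t|u_t-J_t^\top\bar u|\le mC$, so
\[
\E h_M(\theta_T)\ge\E\ip{\theta_T}{\bar u}\ge-\E\sum_t\ip{g_t}{u_t}-mC.
\]
Sum over $t$, and use \eqref{eq:ends} and $f_t(x_t)-f_t(u_t)\le G\ip{g_t}{x_t-u_t}$. This proves \eqref{eq:upper}. With the static parameters, its last three terms total at most $e^\varepsilon R\sqrt{(1-1/k)T+1}+R$. Together with $W_T(0)\le W\sqrt T$, this gives \eqref{eq:static}.
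\end{proof}

\section{Regret lower bounds for arbitrary coordinate selection rules}\label{sec:lower}

\subsection{Static and dynamic regret in adaptive environments}

Our environment keeps a hidden fair sign on each block and replaces it once the block has been read. The algorithm therefore gains nothing on average. However, the comparator must be fixed before the algorithm's choices are known. We arrange this by reading the signs from Brownian paths drawn in advance, through Skorokhod embedding \cite{MP10}. The signs are scaled so that every path is used at unit speed, whatever the selection rule. The role of the environment resembles that of the informed trader in \cite{K85}.

\begin{proposition}\label{prop:lower}
There is a universal constant $c_0>0$ such that, for $0<\delta\le1$ and positive integers with $\ell N\le T$,
\[
V_T^k(C)\ge G\sqrt{\frac{\ell}{k+\delta}}\,\Big(W_N(C)-\sqrt{2\delta}\,w_N(C)-4NRP\,e^{-c_0\delta^3\ell/P}\Big).
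\]
Linear costs suffice.
\end{proposition}

\begin{proof}
Fix an algorithm and put $\ell'=(1+\delta)\ell$. Draw independent standard Brownian motions $B_{j,p}$ for $j\le N$ and $p\le P$. Let $Y_j=\sum_p\xi_{j,p}v_{j,p}$ be any admissible sequence driven by $\xi_{j,p}=B_{j,p}(\ell')/\sqrt{\ell'}$. Let $u\in\U_N(C)$ maximize $\sum_j\ip{Y_j}{u_j}$. Divide the first $\ell N$ steps into $N$ \emph{epochs} of length $\ell$. The comparator equals $u_j$ in epoch $j$. Afterwards it stays fixed and the costs are zero.

\emph{The costs.} In epoch $j$, each block has a pointer $\tau_p$, initially $0$. At time $t$ let $\pi_p$ be the probability that $p\in I_t$, given the algorithm's history. Set $r_p=\pi_p+(1-\pi_p)\delta/P$. Then $r_p\ge\delta/P$ and $\sum_pr_p\le k+\delta$. Let $s_p=\pm1$ be the side on which $B_{j,p}(\tau_p+\cdot)-B_{j,p}(\tau_p)$ first leaves $(-r_p^{-1/2},r_p^{-1/2})$. Choose
\[
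f_t(x)=-G\ip{y_t}{x},\qquad y_t=(k+\delta)^{-1/2}\sum_p\sqrt{r_p}\,s_p\,v_{j,p}.
\]
The blocks are orthogonal, so $|y_t|\le1$. After the step, put $\chi_p=1$ if $p\in I_t$ or if an independent coin of probability $\delta/P$ succeeds. Otherwise put $\chi_p=0$. If $\chi_p=1$, advance $\tau_p$ to the exit time.

\emph{The algorithm's cost.} Let $\mathcal G_t$ be generated by the paths of earlier epochs, the current paths up to their pointers, and all choices and coins before time $t$. It contains everything the algorithm has observed. Given $\mathcal G_t$, the triple $(x_t,I_t,\chi)$ is independent of the paths and $\E[\chi_p\mid\mathcal G_t]=r_p$. By induction and the strong Markov property, the increments beyond the pointers are independent standard Brownian motions given $\mathcal G_t$. Each $s_p$ is therefore fair given $\mathcal G_t$ and $x_t$, and $\E f_t(x_t)=0$.

\emph{The comparator's cost.} In one step $B_{j,p}(\tau_p)$ changes by $\chi_ps_p/\sqrt{r_p}$. Given $\mathcal G_t$ and all the paths, this change has mean $\sqrt{r_p}\,s_p$. Both $u_j$ and $v_{j,p}$ are functions of the paths. Writing $\tau_{j,p}$ for the final pointers of epoch $j$, we obtain
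\begin{equation}\label{eq:gain}
\E\sum_{t\in\text{epoch }j}\ip{y_t}{u_j}=\frac{\E\ip{\sqrt{\ell'}\,Y_j-D_j}{u_j}}{\sqrt{k+\delta}},
\qquad
D_j=\sum_p\big(B_{j,p}(\ell')-B_{j,p}(\tau_{j,p})\big)v_{j,p}.
\end{equation}

\emph{The error $D_j$.} Given $\mathcal G_t$, a pointer advances by $\chi_p\zeta/r_p$, where $\zeta$ is independent of $\chi_p$ and distributed as the Brownian exit time from $(-1,1)$. We have $\E\zeta=1$ and $\E e^\zeta=1/\cos\sqrt2<\infty$. Hence, for $|\lambda|\le\delta/(2P)$,
\[
\E\big[e^{\lambda\chi_p\zeta/r_p}\mid\mathcal G_t\big]\le1+\lambda+\frac{\lambda^2}{2r_p}\E[\zeta^2e^{\zeta/2}]\le\exp(\lambda+c_1\lambda^2P/\delta)
\]
with a universal $c_1\ge1$. Let $A_j$ be the event that $|\tau_{j,p}-\ell|\le\delta\ell$ for all $p$. Chernoff's bound with $\lambda=\pm\delta^2/(2c_1P)$ gives
\[
\mathbb P(A_j^c)\le2P\exp\big(-\delta^3\ell/(4c_1P)\big).
\]
Condition on the information at the end of epoch $j$, with its paths revealed only up to the final pointers. Then $D_j\mathbf 1_{A_j}$ is centered Gaussian with covariance at most $2\delta\ell I$. By Lemma~\ref{lem:basic}(i),
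\[
\E\sum_j\ip{D_j\mathbf 1_{A_j}}{u_j}\le\E h_N(D_1\mathbf 1_{A_1},\dots,D_N\mathbf 1_{A_N})\le\sqrt{2\delta\ell}\,w_N(C).
\]
Next, $B_{j,p}(\tau_{j,p})$ is a sum of $\ell$ martingale differences of variance $1$, so $\E|D_j|^2\le2P(\ell'+\ell)\le6P\ell$. The Cauchy--Schwarz inequality gives
\[
\E\ip{D_j\mathbf 1_{A_j^c}}{u_j}\le4RP\sqrt\ell\,e^{-c_0\delta^3\ell/P},\qquad c_0=1/(8c_1).
\]

Sum \eqref{eq:gain} over $j$. The regret, averaged over the paths, is at least the asserted bound with $\E h_N(Y)$ in place of $W_N(C)$. Some realization of the paths does at least as well as this average. Fixing it gives a deterministic comparator and an adaptive environment. Finally, take the supremum over $Y$.
\end{proof}

We can now prove the main result. The remaining issue is that the environment holds its directions fixed during an epoch, while Definition~\ref{def:width} lets them change at every step. Smoothing shows that this loses little, as in Krylov's analysis of piecewise constant controls \cite{K99}.

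\begin{thm}\label{thm:main}
Fix $\Theta$, the partition and $G$. If $C=C_T=O(T^\kappa)$ for some $\kappa<1$, then
\[
\lim_{T\to\infty}\frac{V_T^1(C_T)}{G\,W_T(C_T)}=1.
\]
In particular $V_T^1(0)/\sqrt T\to GW$. For scalar blocks this limit is $Gw$.
\end{thm}

\begin{proof}
We omit $C$ from the widths. By Lemma~\ref{lem:basic}(iv), $(R+C)\log^rT=o(W_T)$ for every fixed $r$.

\emph{Upper bound.} Fix $\varepsilon$. Take $m=\lceil\log^2T\rceil$, $M=\lfloor T/m\rfloor$ and $\eta=RMm$. Run Algorithm~\ref{alg} with $k=1$ for $Mm$ steps. The remaining steps add at most $2GRm$ to the regret. By Lemma~\ref{lem:basic}(ii)--(iii), $W_{Mm}\le W_T$ and $\sigma w_M\le\sigma nW_T/\sqrt m=o(W_T)$. Thus \eqref{eq:upper} gives $V_T^1(C)\le(1+3\varepsilon+o(1))GW_T$.

\emph{Lower bound.} Now take $\ell=\lceil\log^2T\rceil$, $m=\lceil\log^4T\rceil$, $M=\lfloor T/(\ell m)\rfloor$ and $N=Mm$. For fixed $\delta$, Proposition~\ref{prop:lower} gives
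\[
V_T^1(C)\ge G\,\frac{1-n\sqrt{2\delta}}{\sqrt{1+\delta}}\,\sqrt\ell\,W_N-o(1).
\]
Since $\delta$ and $\varepsilon$ can be arbitrarily small, it remains to prove
\begin{equation}\label{eq:hold}
W_T\le(1+3\varepsilon)\sqrt\ell\,W_N+o(W_T).
\end{equation}

Let $Y_1,\dots,Y_T$ be admissible, and put $\bar Y_j=\ell^{-1/2}\sum_{t\in\text{epoch }j}Y_t$. Freeze the comparator on stretches of length $\ell m$ and discard the incomplete last stretch. This gives
\[
h_T(Y)\le\sqrt\ell\,h_M\Big(\sum_{j\le N}J_j\bar Y_j\Big)+\ell m(C+R)\max_t|Y_t|.
\]
Since $\E\max_t|Y_t|=O(\sqrt{\log T})$ uniformly in $Y$, the last term has expectation $o(W_T)$.

Use Lemma~\ref{lem:pot} with $a=e^\varepsilon/(1-\varepsilon)$, $\eta=RN$ and $b=\log T$, for large $T$. Given the earlier epochs, $\E\bar Y_j=0$ and $\E\bar Y_j^\top H\bar Y_j\le\Lambda(H)$ for every $H\succeq0$. Lemma~\ref{lem:basic}(i) also gives, for large $T$,
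\[
\E|\bar Y_j|^2\mathbf 1\{|\bar Y_j|>b\}\le\E(2|\bar Y_j|^2-b^2)_+\le\E(2|Z|^2-b^2)_+\le N^{-2}.
\]
Summing \eqref{eq:step} with $y=\bar Y_j$ and using \eqref{eq:ends}, we find
\[
\E h_M\Big(\sum_{j\le N}J_j\bar Y_j\Big)\le aW_N+\sigma w_M+3R.
\]
Here $\sigma=O(\log^{3/2}T)$, so $\sqrt\ell\,\sigma w_M\le\sigma nW_T/\sqrt m=o(W_T)$. This proves \eqref{eq:hold}. The static statements follow from Lemma~\ref{lem:basic}(ii) and (v).
\end{proof}

For scalar blocks $W_T(C)=w_T(C)$ is invariant under rotations of $\Theta$. The leading term of the minimax regret therefore does not depend on how the coordinate axes are placed.

\begin{corollary}\label{cor:k}
For every $k$, the lower and upper limits of $V_T^k(0)/\sqrt T$ lie between $\frac14G(R+W/\sqrt k)$ and $G(R+W/\sqrt k)$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:static}. In Proposition~\ref{prop:lower}, fix $N$, take $\ell=\lfloor T/N\rfloor$, and let $T\to\infty$ and then $\delta\to0$. The supremum over $N$ gives the lower bound $GW/\sqrt k$. The costs $\pm G\ip{z}{x}/R$, with fair signs drawn in advance and the better comparator in $\{0,z\}$, give the lower bound $GR/\sqrt{2\pi}$. Finally, $1+\sqrt{2\pi}<4$.
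\end{proof}

With full gradients the minimax static regret has order $GR\sqrt T$. Hence the number of blocks needed to match it asymptotically, up to a constant factor, has order $(W/R)^2$.

\begin{remark}
Corollary 1 of \cite{LSN22} states a bound for cyclic selection that does not depend on $P$, which would contradict Theorem~\ref{thm:main}. That bound does not hold as stated. On $[-1,1]^2$, start at $0$ and let $f_t(x)$ be the coordinate of $x$ that is not selected at time $t$. The iterate never moves and the regret is $T$. The difficulty is in Proposition 1 there, which compares two algorithms step by step although their trajectories separate. The results of \cite{LSN22} for random selection do not use that proposition.
\end{remark}

\subsection{Static regret in oblivious environments}

An oblivious environment cannot match its noise to the algorithm's selection probabilities. We find a suitable noise distribution by simulating the algorithm repeatedly. Between simulations, a multiplicative weights update \cite{AHK12} moves noise to the coordinates that the algorithm has learned.

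\begin{thm}\label{thm:iid}
Suppose the blocks are scalar. Let $L=\lceil80\log2n\rceil$ and $kT\ge20n^2L$. For every algorithm there is an environment with i.i.d.\ costs such that
\[
R_T(0)\ge\frac{Gw}{225}\sqrt{\frac{T}{kL}}.
\]
\end{thm}

\begin{proof}
Put $F(\theta)=\E h(\theta+\sqrt LZ)$, $\nu=w/(10n\sqrt L)$, $Q=80kT$ and $\rho=\sqrt{2/(\pi Q)}$. Recall that $R\le\sqrt{2\pi}\,w$.

\emph{A family of instances.} Let $S\in\R^n$, and let $q$ be a probability vector with $q_i\ge1/(2n)$. The function
\[
\psi(x)=\max_\theta\big\{\ip{\theta}{x}-F(S+\theta)-\tfrac\nu2|\theta|^2\big\}
\]
is convex and differentiable. Its gradient is the maximizer, which satisfies $\nu\theta=x-\nabla F(S+\theta)$. Thus $\rho|\nabla\psi|\le2\rho R/\nu\le1$ on $\Theta$. Draw $X\sim N(0,I)$ and set
\[
O_{t,i}=X_i+\sqrt{Qq_i}\,Z_{t,i},\qquad y_{t,i}=\sqrt{q_i}\operatorname{sign}O_{t,i},\qquad
f_t(x)=\tfrac G2\big(\rho\psi(x)-\ip{y_t}{x}\big).
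\]
These costs satisfy Assumption~\ref{ass} and are i.i.d.\ given $X$. Since $|\int_0^re^{-s^2/2}ds-r|\le|r|^3/6$, we have $\E[y_t\mid X]=\rho(X+d)$ with $|d_i|\le|X_i|^3/(6Qq_i)$. Consequently
\[
2R\,\E|d|\le\frac{2Rn\sqrt{15n}}{3Q}\le\frac{w}{20\sqrt L}.
\]

Let $T_i$ count the queries to coordinate $i$. Condition on the algorithm's choices and on the values $O_{t,i}$ at the queried positions. Then $X$ is Gaussian with some mean $\mu$ and independent coordinates of variance $1-\gamma_i$, where $\gamma_i=T_i/(T_i+Qq_i)$. Hence
\begin{equation}\label{eq:info}
\sum_iq_i\gamma_i\le\frac1{80},\qquad
\E\exp\Big(\ip{\lambda}{\mu}-\frac12\sum_i\lambda_i^2\gamma_i\Big)=1\quad(\lambda\in\R^n).
\end{equation}
The identity follows by conditioning in $\E e^{\ip{\lambda}{X}}=e^{|\lambda|^2/2}$.

We have $\E\ip{X}{x_t}=\E\ip{\mu}{x_t}$ and $\E|\mu|^2\le n$. The definition of $\psi$ therefore gives
\[
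\E[\psi(x_t)-\ip{X}{x_t}]\ge-\E F(S+\mu)-\nu n/2.
\]
The comparator $u=\nabla F(S+X)\in\Theta$ satisfies $\psi(u)-\ip{X}{u}\le-F(S+X)$, by convexity of $F$. The regret, averaged over $X$, is thus at least
\begin{equation}\label{eq:gap}
\frac{G\rho T}2\Big(\Delta(S,q)-\frac{w}{10\sqrt L}\Big),\qquad \Delta(S,q)=\E F(S+X)-\E F(S+\mu).
\end{equation}

\emph{Choice of the instance.} Start from $S_0=A_0=0\in\R^n$. For $j=1,\dots,L$, simulate the algorithm with fresh randomness on $(S_{j-1},q^j)$, where
\[
q^j_i=\frac{e^{A_{j-1,i}}}{2\sum_le^{A_{j-1,l}}}+\frac1{2n}.
\]
With $\mu^j$ and $\gamma^j$ from that run, set $S_j=S_{j-1}+\mu^j$ and $A_j=A_{j-1}+\gamma^j$. We have $e^\gamma\le1+2\gamma$ on $[0,1]$. By \eqref{eq:info}, each run multiplies $\sum_ie^{A_{j,i}}$ by at most $1+1/20$. Hence $A_{j,i}\le\log n+L/20\le L/16$.

The identity in \eqref{eq:info}, applied run by run, shows that the vector with coordinates $S_{j,i}+\sqrt{L/16-A_{j,i}}\,Z_{(i)}$ has law $N(0,LI/16)$. By Jensen's inequality,
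\[
\E h(S_j)\le\tfrac14\sqrt L\,w,\qquad
\E F(S_L)-F(0)\le\big(\sqrt{17/16}-1\big)\sqrt L\,w\le\tfrac1{32}\sqrt L\,w.
\]
The function $\varphi(r)=\E h(S_{j-1}+rZ)$ is convex, with $\varphi(0)\le\sqrt Lw/4$. Also $\varphi(\sqrt L)\ge\sqrt Lw$, since $\E S_{j-1}=0$. Its slope beyond $\sqrt L$ is therefore at least $3w/4$, and
\[
\E F(S_{j-1}+Z)-\E F(S_{j-1})=\varphi(\sqrt{L+1})-\varphi(\sqrt L)\ge\frac{w}{4\sqrt L}.
\]
Now $\E\Delta(S_{j-1},q^j)=\E F(S_{j-1}+Z)-\E F(S_j)$. Telescoping gives
\[
\sum_{j=1}^L\E\Delta(S_{j-1},q^j)\ge\Big(\frac14-\frac1{32}\Big)\sqrt L\,w.
\]
Some deterministic pair $(S,q)$ thus has $\Delta(S,q)\ge w/(5\sqrt L)$. For this pair, \eqref{eq:gap} is at least $G\rho Tw/(20\sqrt L)$, which exceeds the asserted bound. Fix a value of $X$ that attains this average.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Balls.} On the ball of radius $R$ with scalar blocks, $W=R\,\E|Z|$. If every block has dimension at least two, choose each $v_{t,p}$ as a unit vector orthogonal to $\sum_{s<t}Y_s$. Then $|\sum_tY_t|^2=\sum_{t,p}\xi_{t,p}^2$, so $W=R\sqrt P$. The factor $\sqrt P$ of uniform selection is necessary here.

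\emph{Polytopes.} If $\Theta$ has $K$ vertices, then $W\le w\le R\sqrt{2\log K}$. By \eqref{eq:static} with $\varepsilon=1/10$, one block per step gives regret $O(GR\sqrt{T\log K})$ for $T\ge P^2\log2P$. On the unit $\ell_1$ ball with scalar blocks this is $O(G\sqrt{T\log2n})$.

Uniform selection cannot achieve this bound, whatever the update. We use the following standard consequence of Pinsker's inequality. Suppose that a sign of mean $\pm\beta$, with $\beta\le1/2$, is sampled $T'$ times in expectation, averaged over the two cases. Then the two laws of the observations are within $\beta\sqrt{2T'}$ in total variation. For $T\ge n$, take $f_t(x)=Gb_tx_{(1)}$ with independent signs $b_t$ of mean $\pm\sqrt{n/(8T)}$. Under uniform selection $T'=T/n$, so the distance is at most $1/2$. In one of the two cases the regret is at least $G\sqrt{nT/32}$.

\emph{Steering is necessary.} The last example shows that the block width cannot be replaced by the Gaussian width. Nor can it be replaced by the best Gaussian width with a fixed covariance of unit trace in each block, even for oblivious environments.

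\begin{proposition}
For every $P\ge2$ there is a polytope with $R=1$ and a partition into $P$ blocks such that:
\begin{enumerate}[(i)]
\item $\sqrt{2P/\pi}\le W\le\sqrt P$, while $w\ge P\sqrt{2/\pi}$;
\item $\E h(Y)\le3+\sqrt{10\log P}$ for every centered Gaussian $Y$ with independent blocks and $\E|Y_{(p)}|^2\le1$;
\item if $k=1$ and $T\ge P^2$ is a multiple of $P$, every algorithm has static regret at least $G\sqrt{PT/32}$ in some oblivious environment.
\end{enumerate}
\end{proposition}

\begin{proof}
For $s=(s_1,\dots,s_P)$ with $s_j\in\{\pm1\}^P$, call each prefix $s_{<j}$, $1\le j\le P$, a \emph{node}. Give block $p$ one basis vector $e_{p,\omega}$ for each node $\omega$. Let $\Theta$ be the convex hull of
\[
u(s)=\frac1P\sum_{j,p}s_{j,p}\,e_{p,s_{<j}}.
\]
These are unit vectors with average zero, so $R=1$.

(i) Take $v_{j,p}=e_{p,s_{<j}}$ and $s_{j,p}=\operatorname{sign}\xi_{j,p}$. This gives $W_P(0)\ge P\sqrt{2/\pi}$. The upper bound is Lemma~\ref{lem:basic}(v). Following the signs of $Z$ from the root gives the bound on $w$.

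(ii) Call a node \emph{heavy} if its $P$ coordinates have total variance at least $P^{-4}$. There are at most $P^5$ heavy nodes. Split $\ip{Y}{u(s)}$ into three parts and bound the expected maximum of each over $s$.
\begin{itemize}
\item The nodes that are not heavy contribute a Gaussian of standard deviation at most $1/P$. There are $2^{P^2}$ choices of $s$, giving the bound $\sqrt{2\log2}$.
\item The last heavy node contributes at most $|Y|/\sqrt P$, whose mean is at most $1$.
\item The contribution of the earlier heavy nodes is determined by the last one. It ranges over at most $P^5$ centered Gaussians of variance at most $1$, giving the bound $\sqrt{10\log P}$.
\end{itemize}

(iii) Draw $s$ uniformly and divide time into $P$ equal phases. In phase $j$ let
\[
f_t(x)=-\frac{G}{\sqrt P}\sum_pb_{t,p}\ip{e_{p,s_{<j}}}{x},
\]
where the $b_{t,p}$ are independent signs of mean $\beta s_{j,p}$ and $\beta=P/\sqrt{8T}$. The comparator $u(s)$ gains $G\beta/\sqrt P$ per step in expectation. Let $T_p$ count the queries to block $p$ in phase $j$. All coordinates of $x_t$ are at most $1/P$ in absolute value. Apply the total variation bound to each $s_{j,p}$, using the observations up to the end of phase $j$. The algorithm's expected gain per step is then at most
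\[
\frac{G\beta}{P^{3/2}}\sum_p\beta\sqrt{2\E T_p}\le\frac{G\beta^2\sqrt{2T}}{P^{3/2}}=\frac{G\beta}{2\sqrt P}.
\]
The average regret is at least $GT\beta/(2\sqrt P)=G\sqrt{PT/32}$. Fix an $s$ that attains it.
\end{proof}

\section{Summary}\label{sec:sum}

We have determined the leading term of the static and dynamic minimax regret of online block coordinate descent in adaptive environments, for every compact convex set and every partition. It is $G$ times the block width, and it is attained by sampling blocks according to the curvature of a potential. Some questions remain. For oblivious environments, our static bounds differ by a factor $O(\sqrt{\log2n})$ with scalar blocks, and we have no matching lower bound for general partitions. The exact constant for overlapping blocks is also open, as is an efficient way to compute the potentials for blocks of dimension greater than one.

\end{document}
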